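\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[square,sort,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\numleq}[1]{\overset{\text{(#1)}}{\leqslant}}
\newcommand{\numeq}[1]{\overset{\text{(#1)}}{=}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\title{A Short Convergence Proof for Inexact\\ Cubic Regularized Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the theorem of \cite{Wang2018} that cubic-regularized Newton's method (CR) keeps its rate of convergence to a second-order stationary point when the gradient and Hessian errors are controlled by the previous step. The original proof rests on the global optimality theorem for the nonconvex cubic subproblem. We give a short proof that quotes no result beyond calculus and linear algebra, and has no duality argument or case distinction. It compares the step with its negative and with the points of one ray, and then integrates a single error bound. The proof covers the whole original range of the regularization parameter, with constants at least as good.
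\end{abstract}

\section{Introduction}

The cubic-regularized (CR) Newton's method of \cite{Nesterov2006} addresses the problem
\begin{align}\label{problem}
\min_{\x\in\mathbb{R}^d} f(\x),
\end{align}
with $f$ smooth and possibly nonconvex. At the iterate $\x_k$, it takes a vector $\g_k$ and a symmetric matrix $\Hb_k$ and performs the update
\begin{align}\label{update}
\text{(Inexact CR):}\quad
\s_{k+1}\in\operatorname*{argmin}_{\s\in\mathbb{R}^d}\ \g_k^\top\s+\frac12\s^\top\Hb_k\s+\frac M6\norm{\s}^3,
\qquad \x_{k+1}=\x_k+\s_{k+1}.
\end{align}
Exact CR has $\g_k=\nabla f(\x_k)$ and $\Hb_k=\nabla^2 f(\x_k)$. Within $k$ iterations, it visits a point whose gradient is $O(k^{-2/3})$ and whose negative curvature is $O(k^{-1/3})$. \cite{Cartis2011a,Cartis2011b} allowed a Hessian error of order $\norm{\s_{k+1}}$, a quantity known only after $\Hb_k$ has been chosen. \cite{Wang2018} proved that the same rates hold with Hessian and gradient errors of orders $\norm{\s_k}$ and $\norm{\s_k}^2$, which are known beforehand.

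Their proof imports one substantial result, the global optimality condition
\begin{align}\label{global}
\Hb_k+\frac M2\norm{\s_{k+1}}\I\succcurlyeq\mathbf{0},
\end{align}
and uses it for both the decrease of $f$ and the curvature bound. \cite{Nesterov2006} obtain \cref{global} from a duality analysis of the subproblem. The direct arguments of \cite{Cartis2011a} and \cite{Cristofari2018} treat three cases: a zero step, a test direction orthogonal to the step, and any other direction.

Later studies analyze an inexact step under stronger conditions on $M$. Let $L$ be the Lipschitz constant of the Hessian. \cite{Chen2021} handle errors tied to the previous step by a potential function, with $M\geqslant 9L$, and \cite{Chayti2023} treat general errors with $M\geqslant L$. \cite{Doikov2023} avoid \cref{global} by comparing the step with $\mathbf{0}$, but the resulting decrease is useful only for $M>L$. The theorem of \cite{Wang2018} reaches down to $M>\frac23L$ as the errors vanish.

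The contribution of this note is a simpler proof of that theorem in its full range. It has three ingredients.
\begin{enumerate}
\item The decrease comes from comparing the step $\s$ with $-\s$, and so no longer depends on \cref{global}. This comparison is known from the study of the subproblem; see Theorem 2(a) and the proof of Lemma 1 in \cite{Cristofari2018}.
\item The curvature bound comes from moving $\s$ along an eigenvector of $\Hb_k$. This gives \cref{global} in one display, in place of the duality analysis or the three cases. The move is the familiar negative curvature step, started at $\s$ instead of $\mathbf{0}$. It can also be read as a one-coordinate form of the hidden convexity substitution of \cite{BenTal1996} and \cite{Hsia2014}.
\item The Taylor error and the two inexactness errors are kept together in one remainder, measured at one scale. The value, gradient and Hessian estimates then take a line each, and no cross terms have to be split by a Young-type inequality.
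\end{enumerate}
The closing count, which sums over the iterations and selects two consecutive short steps, is that of \cite{Wang2018}.

\medskip
\noindent\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\I$ for the identity. For symmetric matrices, $\mathbf{A}\succcurlyeq\mathbf{B}$ means that $\mathbf{A}-\mathbf{B}$ is positive semidefinite.

\section{Main Result}

We work under the two assumptions of \cite{Wang2018}. The vector $\s_0$ is part of the initialization, and serves only to set the first error tolerance.

\begin{Assumption}\label{smooth}
The function $f$ in \cref{problem} is twice continuously differentiable, $\nabla^2 f$ is $L$-Lipschitz, and $f^\star\triangleq\inf f>-\infty$.
\end{Assumption}

\begin{Assumption}\label{inexact}
For some $\alpha,\beta\geqslant0$ and every $k\geqslant0$,
\[
\norm{\Hb_k-\nabla^2 f(\x_k)}\leqslant\alpha\norm{\s_k}
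\qquad\text{and}\qquad
\norm{\g_k-\nabla f(\x_k)}\leqslant\beta\norm{\s_k}^2.
\]
\end{Assumption}

We state the theorem with the condition on $M$ and the constants made explicit.

\begin{Theorem}\label{main}
Under Assumptions \ref{smooth} and \ref{inexact}, put $\theta\triangleq\frac\alpha2+\beta$ and suppose that $\gamma\triangleq\frac M4-\frac L6-2\theta>0$. Then, for every $k\geqslant2$, some iterate $\tilde\x\in\{\x_2,\dots,\x_k\}$ of \cref{update} satisfies
\[
\norm{\nabla f(\tilde\x)}\leqslant\frac{C_1}{(k-1)^{2/3}}
\qquad\text{and}\qquad
\nabla^2 f(\tilde\x)\succcurlyeq-\frac{C_2}{(k-1)^{1/3}}\I,
\]
where
\[
C_1=\Big(\frac{M+L}2+\alpha+\beta\Big)D^2,\qquad
C_2=\Big(\frac M2+L+\alpha\Big)D,\qquad
D^3=\frac2\gamma\Big(f(\x_0)-f^\star+\theta\norm{\s_0}^3\Big).
\]
\end{Theorem}

\cite{Wang2018} give their condition $M>\frac23L+8\alpha+8\beta$ and their constants inside their proof. These are exactly the expressions above with $\theta$ increased to $\alpha+\beta$, so Theorem \ref{main} contains their result.\footnote{Some condition on $M$ is necessary. Take $f(x)=x^2/2$, $M=\beta=1$, $\alpha=0$, $x_0=1$, $s_0=2$, $H_k=1$ and $g_k=4x_k$. Both assumptions hold, but $x_k=(-1)^k$.}

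The proof uses one lemma. Its conclusions go back to \cite{Nesterov2006}, and we derive them directly from the definition of a minimizer.

\begin{Lemma}\label{step}
Let $q(\ub)=\g^\top\ub+\frac12\ub^\top\Hb\ub$ with $\Hb$ symmetric, and let $M>0$. If $\s$ minimizes $m(\ub)=q(\ub)+\frac M6\norm{\ub}^3$ over $\mathbb{R}^d$ and $r=\norm{\s}$, then
\[
\nabla q(\s)=-\frac M2r\s,\qquad
q(\s)\leqslant-\frac M4r^3,\qquad
\Hb\succcurlyeq-\frac M2r\I.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{step}]
The first claim is $\nabla m(\s)=\mathbf{0}$. Since $m(\s)\leqslant m(-\s)$, we have $\g^\top\s\leqslant0$, and hence $q(\s)=\frac12\g^\top\s+\frac12\s^\top\nabla q(\s)\leqslant-\frac M4r^3$.

Let $\lambda$ be any eigenvalue of $\Hb$, and choose the sign of a unit eigenvector $\vb$ so that $\g^\top\vb\leqslant0$. Every $R>r$ equals $\norm{\s+t\vb}$ for some $t>0$, and then
\[
0\leqslant m(\s+t\vb)-m(\s)
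\numeq{i}t\,\g^\top\vb+\frac\lambda2(R^2-r^2)+\frac M6(R^3-r^3)
\numleq{ii}\frac{R^2-r^2}2\Big(\lambda+\frac M2R\Big),
\]
where (i) uses $\Hb\vb=\lambda\vb$ and $R^2-r^2=2t\,\vb^\top\s+t^2$, and (ii) uses $\g^\top\vb\leqslant0$ and $\int_r^R\tau^2\,d\tau\leqslant R\int_r^R\tau\,d\tau$. Thus $\lambda\geqslant-\frac M2R$ for every $R>r$, which gives the third claim.
\end{proof}

The theorem follows by estimating how far $f$ is from $q$ along the step.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $i\geqslant0$, and use the notation of Lemma \ref{step} with $\g=\g_i$, $\Hb=\Hb_i$ and $\s=\s_{i+1}$. Define
\[
e(\ub)\triangleq f(\x_i+\ub)-f(\x_i)-q(\ub),
\qquad
\rho_i\triangleq\big(\norm{\s_i}^3+\norm{\s_{i+1}}^3\big)^{1/3}.
\]
Both $\norm{\s_i}$ and $r$ are at most $\rho_i$. We have $e(\mathbf{0})=0$, and Assumption \ref{inexact} gives $\norm{\nabla e(\mathbf{0})}\leqslant\beta\rho_i^2$. For $t\in[0,1]$,
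\[
\norm{\nabla^2e(t\s)}\numleq{i}\alpha\rho_i+Ltr,\qquad
\norm{\nabla e(t\s)}\numleq{ii}(\beta+\alpha t)\rho_i^2+\frac L2t^2r^2,\qquad
e(\s)\numleq{iii}\theta\rho_i^3+\frac L6r^3,
\]
where (i) applies the two assumptions to $\nabla^2e(t\s)=\nabla^2f(\x_i+t\s)-\Hb_i$, and each of (ii) and (iii) integrates the preceding bound along the step. Adding these bounds at $t=1$ to those of Lemma \ref{step} gives
\begin{align}
f(\x_{i+1})-f(\x_i)&=q(\s)+e(\s)\leqslant-\gamma\norm{\s_{i+1}}^3+\theta\big(\norm{\s_i}^3-\norm{\s_{i+1}}^3\big),\label{value}\\
\norm{\nabla f(\x_{i+1})}&=\norm{\nabla q(\s)+\nabla e(\s)}\leqslant\Big(\frac{M+L}2+\alpha+\beta\Big)\rho_i^2,\label{gradient}\\
\nabla^2f(\x_{i+1})&=\Hb_i+\nabla^2e(\s)\succcurlyeq-\Big(\frac M2+L+\alpha\Big)\rho_i\I.\label{hessian}
\end{align}
Over $i=0,\dots,k-1$, \cref{value} telescopes to $\gamma\sum_{i=1}^k\norm{\s_i}^3\leqslant f(\x_0)-f^\star+\theta\norm{\s_0}^3$. Therefore
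\[
\sum_{i=1}^{k-1}\rho_i^3\leqslant2\sum_{i=1}^k\norm{\s_i}^3\leqslant D^3,
\]
and some $i\in\{1,\dots,k-1\}$ has $\rho_i\leqslant D/(k-1)^{1/3}$. By \cref{gradient,hessian}, the point $\tilde\x=\x_{i+1}$ satisfies both bounds.
\end{proof}

The eigenvector argument is needed only to match the original value of $C_2$. Since $\nabla^2m(\s)\preccurlyeq\Hb+Mr\I$, the ordinary necessary condition $\nabla^2m(\s)\succcurlyeq\mathbf{0}$ already gives $\Hb\succcurlyeq-Mr\I$, as in \cite{Doikov2023}. Using this in place of the second paragraph of the proof of Lemma \ref{step} yields the same rates in the same range of $M$, with $M$ replacing $\frac M2$ in the prefactor of $C_2$. That version applies to every second-order stationary point $\s$ of the model with $\g^\top\s\leqslant0$, whether or not it is a global minimizer.

\section{Conclusion}

This note gives a self-contained proof of the convergence theorem of \cite{Wang2018} for inexact CR, with no loss in the assumptions, the range of $M$ or the constants. Two comparisons of model values replace the global optimality theory of the cubic subproblem, and one remainder bound carries their conclusions from the model to the objective.

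\end{document}
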